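\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[colorlinks=true,citecolor=red]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Online Game with Time-Varying Coupled Constraints: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Meng, Li, Hong, Chen, and Wang, which bounds the regrets and the constraint violation of decentralized primal-dual mirror descent in an online game. A short proof is given of one inequality that controls both quantities. Disagreement among the players is absorbed within each round by completing a square, so no recursion for the consensus error is needed. The stated regret bound follows at full strength, and is improved to $\mathcal{O}(\sqrt{T})$ for suitable stepsizes. The stated violation bound cannot be proved, because a two-player linear game refutes it for every admissible choice of stepsizes. The new inequality yields the optimal exponent in its place, which is still sublinear. Finally, under a uniform Slater margin, the stepsizes for which the stated bound does hold are determined exactly.
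\end{abstract}

\begin{IEEEkeywords}
Online game, coupled constraints, mirror descent, regret, constraint violation.
\end{IEEEkeywords}

\section{Introduction}
Players who compete for a shared resource often have to act before their costs and the available capacity are revealed. Online games model this situation, both without coupled constraints \cite{duvocelle} and with them \cite{lu,meng,du}. A learning rule is then judged by each player's \emph{regret} and by the accumulated \emph{constraint violation}.

For a single learner, Mahdavi, Jin, and Yang \cite{mahdavi} controlled both quantities with a regularized Lagrangian, and Jenatton, Huang, and Archambeau \cite{jenatton} extended this method to decaying stepsizes. Neely and Yu \cite{neely} treated time-varying constraints by virtual queues. For cooperating agents with coupled constraints, distributed algorithms were analyzed in \cite{yi,wang}.

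Meng, Li, Hong, Chen, and Wang \cite{meng} brought the regularized method to games with time-varying coupled constraints. Their main theorem \cite[Theorem 1]{meng} asserts that, for stepsize exponents with $0<2a_2<a_1<1$, the regrets and the violation satisfy
\begin{align}
Reg_i(T)&=\mathcal{O}(T^{\max\{a_1,1-a_1+2a_2\}}),\label{claimR}\\
R_g(T)&=\mathcal{O}(T^{\rho}),\label{claimG}
\end{align}
where $\rho:=\max\{\frac{1+a_1-a_2}{2},1-\frac{a_1-a_2}{2}\}$.

Their argument, like that of its closest predecessor \cite{yi}, rests on three devices. The first is a growth bound on the multipliers that holds at all times. The second is a recursion for the consensus error, which is unrolled into a convolution and carried through the primal and dual estimates. The third is a drift inequality around an auxiliary multiplier, which is optimized at the end.

In this paper, all three devices are removed. The contributions are as follows.
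\begin{itemize}
\item[1)] A one-step energy estimate and the usual mirror descent estimate add up to a joint bound on regret and violation (Theorem \ref{thm1}). It gives $Reg_i(T)=\mathcal{O}(T^{\max\{a_1,1-a_1\}})$ for all $0<a_2<a_1<1$, which contains (\ref{claimR}).
\item[2)] Assertion (\ref{claimG}) is \emph{false} under the assumptions of \cite{meng}, for every admissible $(a_1,a_2)$. That half of the theorem is therefore corrected here, not proved as printed. The joint bound gives $R_g(T)=\mathcal{O}(T^{1-a_2/2})$, and this exponent is attained. It also gives (\ref{claimG}) whenever some player's regret is not too negative.
\item[3)] If Slater's condition is strengthened to hold with a fixed point and a fixed margin, then (\ref{claimG}) is valid exactly when $a_1\leq3a_2$ or $a_1+a_2\geq1$.
\end{itemize}

Several ingredients are borrowed. The use of the regularizer to absorb the multiplier in the primal error, and the form of the joint bound, come from the centralized analyses in \cite{mahdavi,jenatton}. Reading the violation off the dual recursion is the virtual queue argument, as in \cite{neely}. The decrease of a sum of squares under averaging is a standard tool for consensus \cite{nedic}. The simplification comes from spending this decrease directly in the dual drift. The results of \cite{meng} on equilibrium tracking and bandit feedback are not considered.

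Section \ref{sec2} fixes the setting, and Section \ref{sec3} proves the joint bound. Section \ref{sec4} treats a uniform Slater margin. Section \ref{sec5} contains the counterexamples, and Section \ref{sec6} concludes.

{\em Notations.} Write $[N]:=\{1,\ldots,N\}$, ${\bf1}_N$ for the all-ones vector, $col(\cdot)$ for stacking, and $\otimes$ for the Kronecker product. Norms are Euclidean or spectral. Vector inequalities and the positive part $[\cdot]_+$ are entrywise. The relation $f=\mathcal{O}(h)$ means $f\leq ch$, where $c$ depends only on $N$, $a_1$, $a_2$ and the constants in the assumptions. In particular, regret bounds are one-sided, as usual.

\section{Preliminaries}\label{sec2}
The model and Assumptions \ref{as1}--\ref{as3} are taken from \cite{meng}.

\subsection{Graph Theory}
The $N$ players communicate over an undirected graph with a nonnegative weight matrix $A=(a_{ij})$, whose positive entries are those on the edges and on the diagonal.
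\begin{assumption}\label{as1}
The graph is connected, and $A$ is symmetric with unit row sums.
\end{assumption}

Such a matrix is primitive, so the Perron--Frobenius theorem gives $\sigma:=\|A-{\bf1}_N{\bf1}_N^{\top}/N\|<1$.

\subsection{Problem Formulation}
In round $t$, player $i$ picks $x_{i,t}\in\Omega_i\subseteq\mathbb{R}^{n_i}$ and pays $J_{i,t}(x_t)$. Here $x_t=(x_{i,t},x_{-i,t})$ is the joint action, which lies in $X:=\Omega_1\times\cdots\times\Omega_N$. The shared constraint is $g_t(x):=\sum_{i=1}^Ng_{i,t}(x_i)\leq0$, with $g_{i,t}$ taking values in $\mathbb{R}^m$. Over $T$ rounds, the regret and the violation are
\begin{align*}
Reg_i(T)&:=\sum_{t=1}^T[J_{i,t}(x_t)-J_{i,t}(\tilde{x}_i,x_{-i,t})],\\
R_g(T)&:=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|,
\end{align*}
where $\tilde{x}_i\in\Omega_i$ minimizes $\sum_{t=1}^TJ_{i,t}(\cdot,x_{-i,t})$ subject to
\begin{align}
g_t(\tilde{x}_i,x_{-i,t})\leq0,\quad t\in[T].\label{feas}
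\end{align}
The regret is defined only if (\ref{feas}) is feasible. This requirement is implicit in \cite{meng} and explicit in \cite{du}. Throughout Section \ref{sec3}, statements involving $Reg_i(T)$ concern any $i$ and $T$ for which it holds.

\begin{assumption}\label{as2}
Every $\Omega_i$ is convex and compact. The functions $J_{i,t}(\cdot,x_{-i})$ and the components of $g_{i,t}$ are convex and differentiable. There are $L,M>0$ such that, for all $i$, $t$ and $x\in X$,
\begin{gather*}
\|x_i\|,\ |J_{i,t}(x)|,\ \|g_{i,t}(x_i)\|\leq L,\\
\|\nabla_iJ_{i,t}(x)\|,\ \|\nabla g_{i,t}(x_i)\|\leq M.
\end{gather*}
\end{assumption}

Here $\nabla_i$ is the gradient in $x_i$, and the columns of $\nabla g_{i,t}\in\mathbb{R}^{n_i\times m}$ are the gradients of the components of $g_{i,t}$. In \cite{meng}, the constraint of each round is also required to satisfy Slater's condition. Section \ref{sec3} does not need this, while both counterexamples satisfy it.

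\subsection{Bregman Divergence}
Let $\phi_i$ be differentiable and $\mu_0$-strongly convex on $\Omega_i$, with $\mu_0>0$. Then
\begin{align}
D_{\phi_i}(\xi,\zeta)&:=\phi_i(\xi)-\phi_i(\zeta)-\langle\nabla\phi_i(\zeta),\xi-\zeta\rangle\nonumber\\
&\geq\frac{\mu_0}{2}\|\xi-\zeta\|^2.\label{breg}
\end{align}
\begin{assumption}\label{as3}
There is $K>0$ such that $D_{\phi_i}(\cdot,\zeta)$ is $K$-Lipschitz on $\Omega_i$ for all $i$ and $\zeta\in\Omega_i$.
\end{assumption}

Only its consequence $D_{\phi_i}\leq2LK$ will be used.

\section{Regret Minimization}\label{sec3}
After round $t$, player $i$ observes $V_{i,t}:=\nabla_iJ_{i,t}(x_t)$, $C_{i,t}:=g_{i,t}(x_{i,t})$ and $G_{i,t}:=\nabla g_{i,t}(x_{i,t})$. Algorithm \ref{alg1} is the method of \cite{meng}. It is always run with
\begin{align}
\alpha_t=t^{-a_1},\quad\beta_t=t^{-a_2},\quad\gamma_t=t^{a_2-1},\label{steps}
\end{align}
where $0<a_2<a_1<1$. Put $\kappa:=\max\{a_1,1-a_1\}$.

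\begin{algorithm}[!htbp]
\caption{Decentralized Primal-Dual Mirror Descent \cite{meng}}\label{alg1}
{\bf Initialization:} Take any $x_{i,1}\in\Omega_i$, and $\lambda_{i,1}=0\in\mathbb{R}^m$.

{\bf Iteration:} In round $t\geq1$, player $i$ computes
\begin{align}
\tilde{\lambda}_{i,t}&=\textstyle\sum_{j=1}^Na_{ij}\lambda_{j,t},\qquad h_{i,t}=V_{i,t}+G_{i,t}\tilde{\lambda}_{i,t},\nonumber\\
x_{i,t+1}&=\arg\min_{x\in\Omega_i}\{\alpha_t\langle h_{i,t},x\rangle+D_{\phi_i}(x,x_{i,t})\},\label{primal}\\
\lambda_{i,t+1}&=[(1-\beta_t\gamma_t)\tilde{\lambda}_{i,t}+\gamma_tC_{i,t}]_+.\label{dual}
\end{align}
\end{algorithm}

Let $\lambda_t$, $\tilde{\lambda}_t$ and $C_t$ be the vectors in $\mathbb{R}^{Nm}$ obtained by stacking over the players. Both $\lambda_t$ and $\tilde{\lambda}_t$ are nonnegative, and their blocks have the same mean $\overline{\lambda}_t:=\frac1N\sum_i\lambda_{i,t}$. Define the energy
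\begin{align*}
E_t:=\frac{\|\lambda_t\|^2}{2\gamma_t},
\end{align*}
so that $E_1=0$. One lemma is needed for each update.

\begin{lemma}\label{lem1}
Under Assumptions \ref{as1} and \ref{as2}, for all $t\geq1$ and $y\in X$,
\begin{align}
E_{t+1}-E_t+\frac{\beta_t}{2}\|\tilde{\lambda}_t\|^2
&\leq\sum_{j=1}^N\langle G_{j,t}\tilde{\lambda}_{j,t},x_{j,t}-y_j\rangle\nonumber\\
&\quad+\overline{\lambda}_t^{\top}g_t(y)+\frac{NL^2\gamma_t}{1-\sigma^2}.\label{energy}
\end{align}
\end{lemma}

{\em Proof:} See Appendix \ref{appA}.\hfill$\blacksquare$

\begin{lemma}\label{lem2}
Under Assumptions \ref{as1}--\ref{as3}, for all $i\in[N]$, $y_i\in\Omega_i$ and $1\leq r\leq T$,
\begin{align}
\sum_{t=r}^T\langle h_{i,t},x_{i,t}-y_i\rangle\leq\sum_{t=r}^T\frac{\beta_t}{4}\|\tilde{\lambda}_{i,t}\|^2+\mathcal{O}(T^{\kappa}).\label{mirror}
\end{align}
\end{lemma}

{\em Proof:} See Appendix \ref{appB}.\hfill$\blacksquare$

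The main result comes from adding these two estimates.

\begin{theorem}\label{thm1}
Under Assumptions \ref{as1}--\ref{as3}, Algorithm \ref{alg1} with the stepsizes (\ref{steps}) satisfies
\begin{align}
Reg_i(T)+\frac{1-a_2}{8N}\,\frac{R_g(T)^2}{T^{1-a_2}}=\mathcal{O}(T^{\kappa}).\label{joint}
\end{align}
\end{theorem}

{\em Proof:}
Take $y=(\tilde{x}_i,x_{-i,t})$ in (\ref{energy}). The terms with $j\neq i$ vanish, and $\overline{\lambda}_t^{\top}g_t(y)\leq0$ by (\ref{feas}). Sum over $t\in[T]$, add the convexity bound $Reg_i(T)\leq\sum_t\langle V_{i,t},x_{i,t}-\tilde{x}_i\rangle$, and apply (\ref{mirror}). Since $\sum_t\gamma_t=\mathcal{O}(T^{a_2})$ and $a_2<\kappa$, the result is
\begin{align}
Reg_i(T)+\underbrace{E_{T+1}+\sum_{t=1}^T\frac{\beta_t}{4}\|\tilde{\lambda}_t\|^2}_{=:W_T}=\mathcal{O}(T^{\kappa}).\label{W}
\end{align}

Next, average (\ref{dual}) over the players. From $[v]_+\geq v$, $\gamma_{t+1}\leq\gamma_t$ and $\overline{\lambda}_{t+1}\geq0$, one gets
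\begin{align*}
\frac{g_t(x_t)}{N}\leq\frac{\overline{\lambda}_{t+1}}{\gamma_{t+1}}-\frac{\overline{\lambda}_t}{\gamma_t}+\beta_t\overline{\lambda}_t.
\end{align*}
The right side sums to a nonnegative vector, whence
\begin{align}
\frac{R_g(T)}{N}\leq\frac{\|\overline{\lambda}_{T+1}\|}{\gamma_{T+1}}+\sum_{t=1}^T\beta_t\|\overline{\lambda}_t\|.\label{queue}
\end{align}
Both $\|\lambda_t\|^2$ and $\|\tilde{\lambda}_t\|^2$ are at least $N\|\overline{\lambda}_t\|^2$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
R_g(T)^2\leq N\Big(\frac{2}{\gamma_{T+1}}+4\sum_{t=1}^T\beta_t\Big)W_T\leq\frac{8NT^{1-a_2}}{1-a_2}W_T.
\end{align*}
Inserting this into (\ref{W}) proves (\ref{joint}).\hfill$\blacksquare$

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{thm1},
\begin{align}
Reg_i(T)&=\mathcal{O}(T^{\max\{a_1,1-a_1\}}),\label{newR}\\
R_g(T)&=\mathcal{O}(T^{1-a_2/2}).\label{newG}
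\end{align}
In particular, (\ref{claimR}) holds, and both bounds are sublinear. Moreover, fix $c\geq0$. Then (\ref{claimG}) holds, with a constant that also depends on $c$, at every horizon $T$ at which some player has $Reg_i(T)\geq-cT^{\max\{a_1,1-a_1+2a_2\}}$.
\end{corollary}

{\em Proof:}
Dropping the second term of (\ref{joint}) gives (\ref{newR}). Inserting $Reg_i(T)\geq-2LT$ gives (\ref{newG}). Inserting the assumed lower bound instead gives $R_g(T)^2=\mathcal{O}(T^{2\rho})$, because $2\rho=1-a_2+\max\{a_1,1-a_1+2a_2\}$.\hfill$\blacksquare$

\begin{remark}
With $a_1=1/2$, (\ref{newR}) is $\mathcal{O}(\sqrt{T})$ for every $a_2<1/2$. By comparison, the exponent in (\ref{claimR}) is never below $1/2+a_2$.
\end{remark}

\begin{remark}\label{rem2}
The derivation of (\ref{claimG}) in \cite{meng} discards the linearized regret at the end of its Appendix C, on the ground that $\langle V_{i,t},x_{i,t}-\tilde{x}_i\rangle\geq0$. However, a player who violates the constraint can outperform every feasible action. In both examples of Section \ref{sec5}, this inner product equals $-2$ in every round.
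\end{remark}

\section{Violation under a Uniform Slater Margin}\label{sec4}
One may ask whether (\ref{claimG}) is rescued by the following stronger reading of Slater's condition.

\begin{assumption}\label{as4}
There are $\hat{x}\in X$ and $\varepsilon>0$ such that $g_t(\hat{x})\leq-\varepsilon{\bf1}_m$ for all $t\geq1$.
\end{assumption}

Conditions of this kind are known to reduce the violation in online optimization \cite{neely,yi}. For the present game, the same two lemmas give the answer, without using $\tilde{x}_i$.

\begin{theorem}\label{thm2}
Under Assumptions \ref{as1}--\ref{as4}, Algorithm \ref{alg1} with the stepsizes (\ref{steps}) satisfies
\begin{align*}
R_g(T)=\mathcal{O}\big(T^{\max\{1-a_2,\frac{1+a_1-a_2}{2}\}}\big).
\end{align*}
\end{theorem}

{\em Proof:} See Appendix \ref{appC}.\hfill$\blacksquare$

\begin{corollary}\label{cor2}
Let $0<2a_2<a_1<1$. Then (\ref{claimG}) holds for all instances satisfying Assumptions \ref{as1}--\ref{as4} if and only if $a_1\leq3a_2$ or $a_1+a_2\geq1$.
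\end{corollary}

{\em Proof:}
The condition is equivalent to $1-a_2\leq\rho$. It is sufficient by Theorem \ref{thm2} and necessary by Example \ref{ex2} below.\hfill$\blacksquare$

\begin{remark}
The pair $(a_1,a_2)=(0.8,0.3)$ used in the simulations of \cite{meng} meets this condition. For $a_1=1/2+a_2$, the bound $R_g(T)=\mathcal{O}(T^{3/4})$ of \cite[Corollary 2]{meng} is valid under Assumption \ref{as4} exactly when $a_2\geq1/4$.
\end{remark}

\section{Two Examples}\label{sec5}
Take $N=2$, $m=1$, $a_{11}=a_{22}=2/3$, $a_{12}=a_{21}=1/3$, and
\begin{align*}
\Omega_i=[-1,1],\quad\phi_i(\xi)=\xi^2/2,\quad J_{i,t}(x)=-x_i.
\end{align*}
Both players start at $x_{i,1}=1$ and have the same affine constraint function, specified below. Assumptions \ref{as1}--\ref{as3} hold with $L=K=2$ and $M=1$.

By symmetry, $\tilde{\lambda}_{i,t}=\lambda_{i,t}$. Update (\ref{primal}) projects $x_{i,t}+\alpha_t(1-G_{i,t}\lambda_{i,t})$ onto $[-1,1]$, so the players stay at $1$ as long as $G_{i,t}\lambda_{i,t}\leq1$. This is true at $t=1$. Update (\ref{dual}) reads $t\lambda_{i,t+1}=[(t-1)\lambda_{i,t}+C_{i,t}/\beta_t]_+$. Hence, if $C_{i,1},\ldots,C_{i,t}\geq0$, then
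\begin{align}
\lambda_{i,t+1}=\frac1t\sum_{s=1}^t\frac{C_{i,s}}{\beta_s}.\label{avg}
\end{align}

\begin{example}\label{ex1}
Let $g_{i,t}(x_i)=\sqrt{\beta_t}\,x_i$. The feasible set does not depend on $t$, and $(-\frac12,-\frac12)$ is a Slater point in every round. If the players are at $1$ through round $t$, then (\ref{avg}) gives $\lambda_{i,t+1}\leq\beta_t^{-1/2}$, so $G_{i,t+1}\lambda_{i,t+1}\leq1$. By induction they never move, and
\begin{align*}
R_g(T)=2\sum_{t=1}^Tt^{-a_2/2}\geq2T^{1-a_2/2}.
\end{align*}
Thus the exponent in (\ref{newG}) is optimal. Since $1-a_2/2>\rho$ whenever $2a_2<a_1<1$, assertion (\ref{claimG}) fails for every pair of exponents allowed in \cite{meng}.
\end{example}

\begin{example}\label{ex2}
Let $g_{i,t}(x_i)=x_i-1+\beta_t$. Assumption \ref{as4} holds with $\hat{x}=(-\frac12,-\frac12)$ and $\varepsilon=1$. If the players are at $1$ through round $t$, then (\ref{avg}) gives $G_{i,t+1}\lambda_{i,t+1}=1$. Again they never move, and
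\begin{align*}
R_g(T)=2\sum_{t=1}^Tt^{-a_2}\geq2T^{1-a_2}.
\end{align*}
\end{example}

In both examples, $\tilde{x}_i=-1$ is the unique solution of (\ref{feas}). Each regret is therefore defined at every horizon, and equals $-2T$.

\section{Conclusion}\label{sec6}
The no-regret property of decentralized primal-dual mirror descent was derived from one energy inequality and the usual mirror descent estimate. The regret bound of \cite[Theorem 1]{meng} was recovered and improved. Its violation bound was disproved and replaced by the optimal one, and the stepsizes for which a uniform Slater margin restores it were identified.

\appendices
\section{Proof of Lemma \ref{lem1}}\label{appA}
For $t\geq2$, put $\theta:=1-\beta_t\gamma_t=1-1/t\geq1/2$. By (\ref{dual}), $\|\lambda_{t+1}\|^2\leq\|\theta\tilde{\lambda}_t+\gamma_tC_t\|^2$. Expand the square and divide by $2\theta\gamma_t$. Since $\gamma_{t+1}/\gamma_t\geq t/(t+1)\geq\theta$ and $\|C_t\|^2\leq NL^2$,
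\begin{align}
E_{t+1}+\frac{\beta_t}{2}\|\tilde{\lambda}_t\|^2\leq\frac{\|\tilde{\lambda}_t\|^2}{2\gamma_t}+\langle\tilde{\lambda}_t,C_t\rangle+NL^2\gamma_t.\label{A1}
\end{align}
This also holds for $t=1$, where $\tilde{\lambda}_1=0$, $\lambda_2=[C_1]_+$ and $\gamma_2\geq1/2$.

Let $u:=col(g_{1,t}(y_1),\ldots,g_{N,t}(y_N))$, $z:={\bf1}_N\otimes\overline{\lambda}_t$ and $d:=\|\lambda_t-z\|$. Both $\lambda_t-z$ and $\tilde{\lambda}_t-z$ are orthogonal to $z$, and $\|\tilde{\lambda}_t-z\|\leq\sigma d$ by the definition of $\sigma$. Hence $\|\tilde{\lambda}_t\|^2\leq\|\lambda_t\|^2-(1-\sigma^2)d^2$. As $\langle z,u\rangle=\overline{\lambda}_t^{\top}g_t(y)$ and $\|u\|\leq\sqrt{N}L$,
\begin{align}
&\frac{\|\tilde{\lambda}_t\|^2}{2\gamma_t}+\langle\tilde{\lambda}_t,u\rangle-E_t-\overline{\lambda}_t^{\top}g_t(y)\nonumber\\
&\quad\leq\sigma\sqrt{N}Ld-\frac{1-\sigma^2}{2\gamma_t}d^2\leq\frac{\sigma^2NL^2\gamma_t}{2(1-\sigma^2)},\label{A2}
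\end{align}
where the last step completes the square in $d$.

Finally, convexity and $\tilde{\lambda}_t\geq0$ give
\begin{align}
\langle\tilde{\lambda}_t,C_t-u\rangle\leq\sum_{j=1}^N\langle G_{j,t}\tilde{\lambda}_{j,t},x_{j,t}-y_j\rangle.\label{A3}
\end{align}
Adding (\ref{A1})--(\ref{A3}) proves (\ref{energy}), since $1+\frac{\sigma^2}{2(1-\sigma^2)}\leq\frac{1}{1-\sigma^2}$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem2}}\label{appB}
This is the standard mirror descent computation \cite{beck}. Write $D_t:=D_{\phi_i}(y_i,x_{i,t})\in[0,2LK]$. The optimality condition for (\ref{primal}) gives
\begin{align*}
&\alpha_t\langle h_{i,t},x_{i,t+1}-y_i\rangle\\
&\quad\leq\langle\nabla\phi_i(x_{i,t+1})-\nabla\phi_i(x_{i,t}),y_i-x_{i,t+1}\rangle\\
&\quad=D_t-D_{t+1}-D_{\phi_i}(x_{i,t+1},x_{i,t}).
\end{align*}
By Young's inequality and (\ref{breg}),
\begin{align*}
\alpha_t\langle h_{i,t},x_{i,t}-x_{i,t+1}\rangle\leq\frac{\alpha_t^2\|h_{i,t}\|^2}{2\mu_0}+D_{\phi_i}(x_{i,t+1},x_{i,t}).
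\end{align*}
Add the two inequalities, divide by $\alpha_t$, and sum over $r\leq t\leq T$. Since $1/\alpha_t$ increases and $\|h_{i,t}\|^2\leq2M^2(1+\|\tilde{\lambda}_{i,t}\|^2)$, the left side of (\ref{mirror}) is at most
\begin{align*}
\frac{2LK}{\alpha_T}+\frac{M^2}{\mu_0}\sum_{t=r}^T\alpha_t+\frac{M^2}{\mu_0}\sum_{t=r}^T\alpha_t\|\tilde{\lambda}_{i,t}\|^2.
\end{align*}
The first two terms are $\mathcal{O}(T^{\kappa})$. In the third, $M^2\alpha_t/\mu_0\leq\beta_t/4$ once $t\geq t_0:=(4M^2/\mu_0)^{1/(a_1-a_2)}$. The rounds $t<t_0$ contribute $\mathcal{O}(1)$, because (\ref{dual}) increases $\max_j\|\lambda_{j,t}\|$ by at most $L$ per round.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}\label{appC}
Put $B:=2NLM/\varepsilon$. Then $|\sum_j\langle V_{j,t},x_{j,t}-\hat{x}_j\rangle|\leq\varepsilon B$, and $\overline{\lambda}_t^{\top}g_t(\hat{x})\leq-\varepsilon\|\overline{\lambda}_t\|$. Sum (\ref{energy}) with $y=\hat{x}$ over $r\leq t\leq T$, and apply (\ref{mirror}) to every player. This gives
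\begin{align}
E_{T+1}+\varepsilon\sum_{t=r}^T(\|\overline{\lambda}_t\|-B)\leq E_r+\mathcal{O}(T^{\kappa})\label{C1}
\end{align}
for all $1\leq r\leq T$. Two choices of $r$ bound the two terms in (\ref{queue}).

First let $r=1$. Then there is a constant $c$ with $\sum_{t=1}^T(\|\overline{\lambda}_t\|-c)\leq0$ for every $T$. Since $\beta_t$ is positive and decreasing, summation by parts yields
\begin{align}
\sum_{t=1}^T\beta_t\|\overline{\lambda}_t\|\leq c\sum_{t=1}^T\beta_t=\mathcal{O}(T^{1-a_2}).\label{C2}
\end{align}

Next let $r$ be the last index in $[T]$ with $\|\overline{\lambda}_r\|\leq B$, which exists because $\overline{\lambda}_1=0$. The sum in (\ref{C1}) is then at least $-B$. The blocks of $\lambda_r$ are nonnegative, so $\|\lambda_r\|\leq\|\sum_j\lambda_{j,r}\|\leq NB$ and $E_r=\mathcal{O}(T^{1-a_2})$. As $1-a_1<1-a_2$, it follows that $E_{T+1}=\mathcal{O}(T^{\max\{1-a_2,a_1\}})$. Therefore
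\begin{align}
\frac{\|\overline{\lambda}_{T+1}\|}{\gamma_{T+1}}\leq\sqrt{\frac{2E_{T+1}}{\gamma_{T+1}}}=\mathcal{O}\big(T^{\max\{1-a_2,\frac{1+a_1-a_2}{2}\}}\big).\label{C3}
\end{align}
Substituting (\ref{C2}) and (\ref{C3}) into (\ref{queue}) completes the proof.\hfill$\blacksquare$

\end{document}
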